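# The Redundancy of Pattern Coding for Exchangeable Sources: From the Square Root to the Cube Root

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine, to first order, the redundancy of coding the pattern of the first $n$ symbols of an exchangeable message of length $N$ on an unknown countable alphabet. The result is uniform in $n\le N\le\infty$ and covers both the average and the worst case. Each redundancy is equivalent to $\sqrt n\,f\big(\sqrt n(1-n/N)\big)$, with its own function $f$, which is given by a variational formula and not in closed form. The counting bound of $\pi\sqrt{2n/3}$ nats is asymptotically attained if and only if $N-n=o(\sqrt n)$. When $(N-n)/\sqrt n\to\infty$, the redundancy is equivalent to $\kappa\,n^{1/3}(1-n/N)^{-1/3}$, where $\kappa$ is strictly smaller on average than in the worst case. The logarithm of the number of sources that can be distinguished from one pattern, with any fixed error probability, is equivalent to the average redundancy. The proof treats an integer partition as a system of unlabelled particles displaced by sampling noise.

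**Keywords:** universal coding; pattern; redundancy; exchangeability; sampling without replacement; integer partitions

## 1. Introduction

### 1.1. Universal Coding

All logarithms are natural. The cost of coding a source $P$ with a coding distribution $Q$ is measured on average by $D_1(P\|Q)=\mathbb E_P\ln(P/Q)$, and in the worst case by $D_\infty(P\|Q)=\sup\ln(P/Q)$. Both divergences are additive on product measures and satisfy the data processing inequality. Throughout, $\alpha\in\{1,\infty\}$. The *redundancy* of a class $\mathcal C$ is

$$R_\alpha(\mathcal C)=\inf_Q\sup_{P\in\mathcal C}D_\alpha(P\|Q).$$

We use two classical identities [1,2]:

$$R_1(\mathcal C)=\sup_{\text{priors}} I(\text{source};\text{observation}),\qquad R_\infty(\mathcal C)=\ln\sum_z\sup_{P\in\mathcal C}P(z).\tag{1}$$

The first says that the minimax and maximin redundancies coincide. In the second, the sum becomes an integral for densities.

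For $0<\varepsilon<1$, let $M_\varepsilon(\mathcal C)$ be the largest number of disjoint events each of which has probability at least $1-\varepsilon$ under some source in $\mathcal C$. This is the number of *distinguishable* sources. From (1) and Fano's inequality,

$$(1-\varepsilon)M_\varepsilon\le e^{R_\infty},\qquad (1-\varepsilon)\ln M_\varepsilon-\ln2\le R_1\le R_\infty.\tag{2}$$

None of these three quantities changes when mixtures of sources are added to the class.

### 1.2. Dictionary and Pattern

Memoryless sources on an infinite alphabet admit no universal code [3]. One therefore describes a message in two parts [4,5]. The *dictionary* lists its distinct symbols as they first appear, and the *pattern* records the rank of each symbol in that list. The message "mississippi" has dictionary (m, i, s, p) and pattern 12332332442.

The multiplicities of the symbols, here $4+4+2+1$, form a partition of the length, called the *profile*. The number $p(n)$ of profiles of length $n$ satisfies $\ln p(n)\le\pi\sqrt{2n/3}$, and the difference between the two sides is $O(\ln n)$ [6].

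### 1.3. Pattern Coding

A source of *horizon* $N$ is an exchangeable law for $(X_1,\dots,X_N)$ on a countable alphabet. For $n\le N$, we write $R_\alpha(n,N)$ and $M_\varepsilon(n,N)$ for the quantities above, computed for the pattern of $(X_1,\dots,X_n)$ over all sources of horizon $N$.

By de Finetti's theorem, $N=\infty$ is the usual problem for memoryless sources. For finite $N$, conditioning on the multiplicities shows that every source is a mixture of *urns*. An urn is a partition $\theta$ of $N$, with $\theta_i$ balls of colour $i$, and its balls are drawn without replacement. Equivalently, an arbitrary text of length $N$ is read in random order.

The three quantities are nondecreasing in $n$ and nonincreasing in $N$. Patterns with the same profile are equally likely, so $R_\alpha$ can be computed on profiles. Giving all profiles equal weight, as Orlitsky, Santhanam and Zhang do [5], yields

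$$R_1(n,N)\le R_\infty(n,N)\le\ln p(n)\le\pi\sqrt{2n/3}.\tag{3}$$

This bound uses only exchangeability, and its first two inequalities are equalities for $N=n$. For memoryless sources the right exponent is $1/3$. We ask how much more than exchangeability of the coded symbols is needed to pass from the square root to the cube root.

## 2. Theorems

The earlier results concern $N=\infty$. The bound $R_\infty\ge(3/2-o(1))n^{1/3}$ appears in [5]. Shamir [7] bounded $R_1$ from below by $n^{1/3-o(1)}$, and Garivier [8] by a multiple of $(n/\ln n)^{1/3}$. Acharya, Das and Orlitsky [9] removed this logarithm, proved an upper bound of order $n^{1/3}\ln^2n$, and studied distinguishability. Acharya et al. [10] showed that $R_\infty$ too has order $n^{1/3}$ up to logarithmic factors.

These results say little about finite horizons. Sampling with and without replacement differ by at most $n^2/N$ in total variation [11], which is informative only for $N>n^2$. Exchangeable laws are studied in [12], but as codes for memoryless sources.

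To state the answer we need a local model. Let $\nu$ be the standard Gaussian law $\mathcal N$ or a Poisson law $\mathrm{Poi}(\lambda)$, and let $L$ be a positive integer. Place $k$ points $x_1,\dots,x_k$, with repetitions allowed, in $[0,L]$ in the Gaussian case and in $\{1,\dots,L\}$ in the Poisson case. The values $x_i-Z_i$ are observed in uniformly random order, where the $Z_i$ are independent with law $\nu$. Let $r^\nu_\alpha(k,L)$ be the redundancy of the resulting class, and set

$$\Lambda^\nu_\alpha(L,s)=\ln\sum_{k\ge0}e^{r^\nu_\alpha(k,L)-sk},\qquad \Pi^\nu_\alpha(s)=\lim_{L\to\infty}\frac{\Lambda^\nu_\alpha(L,s)}L\qquad(s>0).$$

The existence of the limit and the finiteness of the following integrals are proved in Section 3.3. Define

$$g_\alpha(\mu)=\inf_{\beta>0}\Big\{\beta+\int_0^\infty\Pi_\alpha^{\mathrm{Poi}(\mu y)}(\beta y)\,dy\Big\},\qquad \kappa_\alpha=3\Big(\int_0^\infty\Pi^{\mathcal N}_\alpha(y^2)\,dy\Big)^{2/3}.$$

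Finally, let $f_1(0)=f_\infty(0)=\pi\sqrt{2/3}$ and, for $\gamma>0$,

$$f_1(\gamma)=g_1(\gamma),\qquad f_\infty(\gamma)=\inf_{\mu>0}\Big\{g_\infty(\mu)+\mu-\gamma+\gamma\ln\frac\gamma\mu\Big\}.$$

**Theorem 1.** *Fix $\varepsilon\in(0,1)$, and put $\gamma=\sqrt n\,(1-n/N)$. As $n\to\infty$, uniformly in $N\in\{n,n+1,\dots,\infty\}$,*

$$R_\alpha(n,N)\sim\sqrt n\,f_\alpha(\gamma),\qquad \ln M_\varepsilon(n,N)\sim\sqrt n\,f_1(\gamma).$$

*The functions $f_\alpha$ are positive, continuous and nonincreasing on $[0,\infty)$. As $\gamma\to\infty$, $f_\alpha(\gamma)\sim\kappa_\alpha\gamma^{-1/3}$, where*

$$\tfrac32e^{-1/3}\le\kappa_1<\kappa_\infty<\infty,\qquad \kappa_\infty\ge\tfrac32.$$

The beginning of the curve is explicit. It measures the saving obtained when the message is known to extend exchangeably by a few unseen symbols.

**Theorem 2.** *There is an absolute constant $C$ such that, if $N=n+m$, $m\ge1$ and $t=\sqrt N/m\ge3$, then*

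$$-C(m+\ln N)\le R_\alpha(n,N)-\pi\sqrt{2N/3}+m\ln t\le m\ln\ln t+Cm.$$

*Consequently $f_\alpha(\gamma)=\pi\sqrt{2/3}-(1+o(1))\,\gamma\ln(1/\gamma)$ as $\gamma\to0$.*

**Corollary 1.** *Let $n\to\infty$ and $N=N(n)\ge n$.*

1. *$R_\alpha(n,N)\sim\pi\sqrt{2n/3}$ if and only if $N-n=o(\sqrt n)$.*
2. *If $(N-n)/\sqrt n\to\infty$, then $R_\alpha(n,N)\sim\kappa_\alpha\,n^{1/3}(1-n/N)^{-1/3}$.*
3. *$R_\alpha(n,N)\sim R_\alpha(n,\infty)$ if and only if $n=o(N)$.*
4. *One sequential code, which depends neither on $n$ nor on $N$, attains $(1+o(1))R_\alpha(n,N)$ for both criteria, uniformly in $N$.*

Every exponent between $1/3$ and $1/2$ thus occurs: if $N-n\asymp n^a$ with $1/2\le a\le1$, the redundancy has order $n^{(2-a)/3}$. For an exchangeable message of length $N$, the first 99% of the symbols cost $O(N^{1/3})$, and the order $\sqrt N$ is reached only within $O(\sqrt N)$ symbols of the end. Memoryless sources are the endpoint $N=\infty$. We do not claim that the codes are computationally efficient.

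Our starting point is Garivier's use of integer partitions as inputs to a channel whose output is the pattern [8]. We also follow him in restricting the size of the summands for the lower bound. Grouping symbols at the scale of the sampling noise comes from [9,10], and polynomial approximation at that scale is used in [13]. The role of rank in channels with unordered output appears in [14,15]. We also use Auerbach's maximal-volume basis (see [16]), the block method for thermodynamic limits [17], and the tilting argument of the Gärtner–Ellis theorem [18].

## 3. Proof

We first make the sample size random, so that the colours become independent. Each summand of $\theta$ is then a particle displaced by binomial noise. After a change of scale, a block of neighbouring sizes looks like one of the local models.

For the upper bound, we reveal the block from which each particle came. For the lower bound, we leave gaps between the blocks, so that this information can mostly be recovered. The two bounds meet when the blocks are long. The main estimate is that $k$ particles lying within one standard deviation of each other have redundancy $O(\ln^3k)$.

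Below, $C$ denotes absolute constants. We use Bernstein's inequality in the following form: a binomial variable of variance at most $v$ deviates from its mean by $t$ or more, in a given direction, with probability at most $\exp\big(-t^2/(2v+2t/3)\big)$.

### 3.1. A Random Sample Size

Let $N<\infty$ and $0<q<1$. In the *thinned model* we observe the pattern of the first $T$ draws, where $T\sim\mathrm{Bin}(N,q)$ is independent of the draws. Equivalently, each ball is kept with probability $q$. Denote the redundancies by $R^q_\alpha(N)$. Since $T$ is observed and its law does not depend on the urn, (1) gives

$$R_1^q(N)\ge\mathbb P(T\ge n)\,R_1(n,N),\qquad e^{R^q_\infty(N)}=\sum_t\mathbb P(T=t)\,e^{R_\infty(t,N)}.\tag{4}$$

Consider a sequence of pairs $(N,q)$ with $qN\to\infty$ and $\sqrt{qN}\,(1-q)\to\mu\in(0,\infty]$. There are two regimes.

| Regime | $V$ | $w(y)$ | $h(x)$ | $\nu(y)$ |
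|---|---|---|---|---|
| Poisson ($\mu<\infty$) | $\sqrt N$ | $y$ | $x$ | $\mathrm{Poi}(\mu y)$ |
| Gaussian ($\mu=\infty$) | $\big(qN/(1-q)\big)^{1/3}$ | $y^2/4$ | $(1-q)x^2/(4q)$ | $\mathcal N$ |

In both regimes $V\to\infty$ and $h(x)=(N/V)\,w(x/V)$. In the first, $q\to1$. In the second, $(1-q)V\to\infty$. Put

$$c_\alpha=\inf_{\beta>0}\Big\{\beta+\int_0^\infty\Pi_\alpha^{\nu(y)}(\beta w(y))\,dy\Big\}.\tag{5}$$

In the Poisson regime, $c_\alpha=g_\alpha(\mu)$. In the Gaussian regime, the integral equals $2\beta^{-1/2}\int_0^\infty\Pi^{\mathcal N}_\alpha(y^2)\,dy$, and minimizing gives $c_\alpha=\kappa_\alpha$.

**Proposition 1.** *The following hold in the thinned model.*

*(a) Assume $\ln N=O(\ln V)$. Then $R^q_\alpha(N)\le(c_\alpha+o(1))V$. If a possibly randomized decoder identifies a uniformly chosen entry of a list of $M$ urns with probability bounded away from zero, then $\ln M\le(c_1+o(1))V$.*

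*(b) Without that assumption, $R^q_\infty(N)\ge(c_\infty-o(1))V$. For every $\eta>0$, there are lists of at least $e^{(c_1-\eta)V}$ urns, with deterministic decoders whose average error probability tends to zero.*

### 3.2. Colours of Nearly Equal Size

Let $B_j$ be the probability mass function of $\mathrm{Bin}(j,q)$. For a multiset $x$ of $|x|=k$ sizes, the sampled counts, including zeros and listed in random order, have law

$$W_x(z)=\frac1{k!}\sum_{\sigma\in\mathfrak S_k}\prod_{i=1}^kB_{x_{\sigma(i)}}(z_i).$$

For an interval $J=\{j_0,\dots,j_1\}$, let $r_\alpha(k,J)$ be the redundancy of these laws when all $k$ sizes lie in $J$. For a real interval $O$, put

$$S_k(J,O)=\sum_{z\in(O\cap\mathbb Z)^k}\max_xW_x(z),\qquad S_0(J,O)=1.$$

**Lemma 1.** *Let $O\supset[qj_0,qj_1]$. Let $\delta$ be the mass of $B_{j_0}$ below $O$ plus the mass of $B_{j_1}$ above $O$. Then $\sum_{z\notin O}\max_{j\in J}B_j(z)=\delta$. If $k\delta\le1$, then*

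$$e^{r_\infty(k,J)}\le e\max_{k'\le k}S_{k'}(J,O).$$

*Proof.* We have $(j+1-z)B_{j+1}(z)=(j+1)(1-q)B_j(z)$. Thus $B_j(z)$ is nonincreasing in $j\in J$ when $z\le qj_0$, and nondecreasing when $z\ge qj_1$. This gives the first assertion.

For the second, fix the set of $t$ coordinates of $z$ that lie outside $O$, and bound each corresponding factor of $W_x(z)$ by $\max_jB_j(z_i)$. What remains is an average of laws $W_{x'}$ with $|x'|=k-t$. Summing over $z$ gives

$$e^{r_\infty(k,J)}\le\sum_t\binom kt\delta^tS_{k-t}(J,O),$$

and $(1+\delta)^k\le e$. ∎

**Lemma 2.** *Let $\tau^2=j_0q(1-q)$, and assume $q(j_1-j_0)\le\tau+1$. Then $r_\infty(k,J)\le C\ln^3(k+1)$ for all $k$.*

*Proof.* We may assume $k\ge1$. Put $u=\tau+1$, $A=4\ln(2k)$ and $O=[qj_0-Au,\;qj_1+Au]$. All variances are at most $u^2$, so Bernstein's inequality gives $\delta\le2e^{-3A/8}\le1/k$. The interval $O$ contains at most $3Au$ integers.

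We first find nonnegative functions $\tilde B_j$ on $O\cap\mathbb Z$, spanning a space of dimension $d\le CA^2$, such that

$$\tilde B_j\le B_j\le(1+1/k)\tilde B_j.\tag{6}$$

If $\tau\le8A$, take $\tilde B_j=B_j$. Otherwise $u\le2\tau$, and every $z\in O$ satisfies

$$j_0-z\ge\tau^2/q-(A+1)u\ge\tau^2/(2q).$$

Let $z_0$ be the least nonnegative integer in $O$. For integers $z\ge z_0$ in $O$,

$$B_j(z)=\frac{B_j(z_0)}{B_{j_0}(z_0)}\,B_{j_0}(z)\prod_{l=z_0}^{z-1}\Big(1+\frac{j-j_0}{j_0-l}\Big).$$

The fractions inside the product are nonnegative, and their sum is at most $6Au^2/\tau^2\le24A$. Expand the product in powers of $j-j_0$. The term of degree $t$ is at most $(24A)^t/t!$, which is at most $e^{-t}$ when $t>180A$. Define $\tilde B_j$ by discarding these terms. They sum to at most $1/k$, while the terms kept sum to at least $1$. This proves (6), with $d\le180A+1$.

For $k'\le k$, form $\tilde W_x$ from the $\tilde B_j$ as $W_x$ was formed from the $B_j$. These functions are nonnegative and have mass at most one. They lie in a symmetric tensor power of dimension at most $(k+1)^d$.

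Choose among them a basis of their span whose determinant has maximal absolute value. By Cramer's rule, every $\tilde W_x$ has coordinates in $[-1,1]$ in this basis. Hence $\max_x\tilde W_x$ is bounded pointwise by the sum of the basis functions. With (6), this gives $S_{k'}(J,O)\le e(k+1)^d$, and Lemma 1 concludes. ∎

### 3.3. Blocks and Their Limits

A *cell* is a set $\mathbb Z\cap(h(i),h(i+1)]$, where $i\ge0$ is an integer. Every nonempty cell satisfies the hypothesis of Lemma 2. In the Poisson regime it is a single point. In the Gaussian regime, $q(j_1-j_0)\le(1-q)(2i+1)/4$ and $\tau\ge(1-q)i/2$.

A *block* is a union of $L$ consecutive cells,

$$I(i)=\mathbb Z\cap(h(i),h(i+L)].$$

Put $\Lambda_\alpha(J,s)=\ln\sum_ke^{r_\alpha(k,J)-sk}$, with the value $0$ for empty $J$. Then

$$\Lambda_\alpha(J,s)=\min_Q\sup_x\{D_\alpha(W_x\|Q)-s|x|\},\tag{7}$$

where $x$ ranges over all finite multisets in $J$ and $Q$ over laws on strings of all lengths. Indeed, if $Q$ gives mass $a_k$ to length $k$, the best possible value is $\sup_k\{r_\alpha(k,J)-sk-\ln a_k\}$. This is minimized by $a_k\propto e^{r_\alpha(k,J)-sk}$.

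By (7), additivity and data processing, $\Lambda_\alpha(\cdot,s)$ is subadditive under unions of adjacent intervals. Therefore every block $I$ satisfies

$$r_\alpha(k,I)\le CL\ln^3(k+1),\qquad \Lambda_\alpha(I,s)\le L\,\Gamma(s),\quad\text{where }\Gamma(s)=Cs^{-1/4}e^{-s/2}.\tag{8}$$

For the first bound, describe the number of points in each cell and code the cells separately. For the second, it suffices to treat one cell. When $s\le1$, use $C\ln^3(k+1)-sk/2\le C's^{-1/4}$. When $s\ge1$, the terms with $k\ge1$ sum to $O(e^{-s})$.

**Lemma 3.** *Fix $k$, $L$ and $y>0$. If $i/V\to y$, then $r_\alpha(k,I(i))\to r_\alpha^{\nu(y)}(k,L)$.*

*Proof.* Let $(P_x)$ and $(P'_x)$ be two families of densities with the same index set. Put $\omega=\sup_x\max(P_x,P'_x)$ and $\Delta=\sup_x|P_x-P'_x|$. By (1), their values of $e^{R_\infty}$ differ by at most $\int\Delta$.

Let $\chi(a)=a\ln a$. For any prior, the mutual information of the first family equals

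$$\int\omega\,\big[\mathbb E\chi(P_x/\omega)-\chi(\mathbb EP_x/\omega)\big].$$

Since $\int_0^1\chi'^2=1$, we have $|\chi(a)-\chi(b)|\le\sqrt{|a-b|}$ on $[0,1]$. So the two values of $R_1$ differ by at most $2(\int\omega\int\Delta)^{1/2}$.

It is therefore enough to show that $\int\Delta\to0$ with $\int\omega$ bounded. This property passes to products of $k$ factors by telescoping, and then to their symmetrizations. We may thus take $k=1$.

In the Poisson regime, subtract $i$ from the output. The size $i+t$ then gives $t-\mathrm{Bin}(i+t,1-q)$, which converges in total variation to $t-\mathrm{Poi}(\mu y)$ for each $t\in\{1,\dots,L\}$.

In the Gaussian regime, put $\tau=(1-q)i/2$, which tends to infinity. Map $t\in[0,L]$ to an element of $I(i)$ nearest to $h(i+t)$. This map is onto. The corresponding output has mean $qh(i)+\tau t+o(\tau)$ and variance $(1+o(1))\tau^2$, uniformly in $t$.

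Add an independent uniform variable on $[0,1)$, subtract $qh(i)$ and divide by $\tau$. These operations are reversible. By the local de Moivre–Laplace theorem, the resulting density converges to that of $\mathcal N(t,1)$, uniformly in $t$ and in its argument. By the first assertion of Lemma 1 and Chebyshev's inequality, its supremum over $t$ has mass $O(A^{-2})$ outside $[-A,L+A]$. Hence $\int\Delta\to0$ and $\int\omega$ is bounded. ∎

By (8) and dominated convergence, we also have $\Lambda_\alpha(I(i),s')\to\Lambda^{\nu(y)}_\alpha(L,s)$ when $s'\to s>0$. In particular, (8) holds for the local models.

The argument for (7) applies to these models too, so $\Lambda^\nu_\alpha(L,s)$ is subadditive in $L$. Thus $\Pi^\nu_\alpha$ exists, and

$$0\le\Pi^\nu_\alpha(s)=\inf_L\Lambda^\nu_\alpha(L,s)/L\le\Gamma(s).\tag{9}$$

The comparison in the proof of Lemma 3 shows that $r_\alpha^{\mathrm{Poi}(\lambda)}(k,L)$ is continuous in $\lambda$. The integrand of (5) is therefore measurable. It is integrable because $\int_0^\infty\Gamma(\beta w(y))\,dy<\infty$ in both regimes.

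### 3.4. The Upper Bound

We prove Proposition 1(a). Fix $L$ and $\beta$, and put $I_b=I(bL)$ and $s_b=\beta w(bL/V)$ for $b\ge0$. Let $x_b$ be the multiset of summands of $\theta$ in $I_b$. Since the summands add up to $N$,

$$\sum_bs_b|x_b|\le\beta V.$$

Reveal the output $Z_b\sim W_{x_b}$ of each block that meets $\{1,\dots,N\}$. There are at most $N$ such blocks. Their outputs are independent, and the pattern is obtained from them by a randomization that does not depend on $\theta$.

By (8), each block has a code $Q_b^*$ with $D_\infty(W_x\|Q^*_b)\le H:=CL\ln^3(N+1)$ whenever $|x|\le N$. By assumption, $H=o(V^{1/2})$. For $b\ge1$, let $Q_b'$ attain (7) with $s=s_b$. Set

$$Q_0=Q_0^*,\qquad Q_b=(1-1/N)Q'_b+Q_b^*/N\quad(b\ge1).$$

For every urn,

$$\sum_bD_\alpha(W_{x_b}\|Q_b)\le H+2+\beta V+\sum_{b\ge1}\Lambda_\alpha(I_b,s_b).\tag{10}$$

With $b(y)=\lfloor Vy/L\rfloor$, the last sum equals

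$$V\int_{L/V}^\infty L^{-1}\Lambda_\alpha(I_{b(y)},s_{b(y)})\,dy.$$

The integrand is bounded by $\Gamma(\beta w(y/2))$ and converges to $L^{-1}\Lambda^{\nu(y)}_\alpha(L,\beta w(y))$. Apply dominated convergence, first in $N$ and then in $L$. For every $\eta>0$, we can thus choose $\beta$ and $L$ so that (10) is eventually at most $(c_\alpha+\eta)V$. This proves the bound on $R^q_\alpha$.

Now take $\alpha=1$ and consider

$$\imath=\sum_b\ln\frac{W_{x_b}(Z_b)}{Q_b(Z_b)}.$$

Only occupied blocks contribute to its variance. There are at most $3V+1$ of them, since a summand in a block with $bL>2V$ exceeds $N/V$. Each term is at most $H+\ln N$, and it is below $-t$ with probability at most $e^{-t}$. Hence $\operatorname{Var}\imath=o(V^2)$, uniformly in $\theta$, and $\mathbb P_\theta\big(\imath>(c_1+2\eta)V\big)\to0$ uniformly.

Outside this event, the likelihood is at most $e^{(c_1+2\eta)V}\prod_bQ_b$. The average success probability of any decoder for $M$ urns is therefore at most $o(1)+e^{(c_1+2\eta)V}/M$. This proves (a). ∎

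### 3.5. The Lower Bound

We prove Proposition 1(b). Fix $\eta>0$, and let $\mathcal B$ be the finite set of multiples of $\eta$ in $(0,c_\alpha+\eta]$. Choose $A>1$ so that restricting the integral in (5) to $[1/A,A]$ loses less than $\eta$ for every $\beta\in\mathcal B$.

For a large integer $\ell$, put $L=\ell^2$, $K=L^2$ and $H=CL\ln^3(K+1)$. By (8), $H$ bounds the redundancy of a block containing $k\le K$ points.

In the series defining $\Lambda^\nu_\alpha(L,s)$, the terms with $k>K$ sum to at most $\exp(L\Gamma(s/2)-sK/2)$, which tends to zero with $1/L$. Hence

$$\frac1{L+2\ell}\max_{k\le K}\{r_\alpha^\nu(k,L)-sk\}\longrightarrow\Pi^\nu_\alpha(s)\qquad(\ell\to\infty).$$

By Fatou's lemma, for all large $\ell$ and all $\beta\in\mathcal B$,

$$\beta+\frac1{L+2\ell}\int_{1/A}^A\max_{k\le K}\{r_\alpha^{\nu(y)}(k,L)-\beta w(y)k\}\,dy\ge c_\alpha-2\eta.\tag{11}$$

**Separated blocks.** Let $i_b$ run over the multiples of $L+2\ell$ in $[V/A,AV]$, and let $U$ be their number. Define

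$$I_b=I(i_b),\qquad O_b=\big(qh(i_b-\ell),\;qh(i_b+L+\ell)\big],\qquad w_b=w\big((i_b+L)/V\big).$$

For large $N$, the regions $O_b$ are disjoint and lie above $1$.

A colour with size in $I_b$ has its output below $O_b$ with probability at most $e^{-c\ell}$, and likewise above $O_b$. Here $N$ is large, and $c>0$ depends only on $A$ and $\mu$. This follows from Bernstein's inequality:

- In the Poisson regime, the mean is at distance at least $\ell/2$ from the boundary, and the variance is at most $\mu A+1$.
- In the Gaussian regime, put $\tau_b=(1-q)i_b/2\to\infty$. The distance is at least $\ell\tau_b/2$, and the variance is at most $2\tau_b^2$.

Fix $\ell$ so large that (11) holds, $L\ge A/\eta$, $H\ge1$ and $6HKe^{-c\ell}\le1$. As $N\to\infty$, we then have $U\to\infty$ and $U\le\eta V$.

**Numbers of colours.** For $\beta\ge0$, put

$$F(\beta)=\beta V+\sum_b\max_{k\le K}\{r_\alpha(k,I_b)-\beta w_bk\}.$$

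By Lemma 3, bounded convergence and (11), eventually $F\ge(c_\alpha-3\eta)V$ on $\mathcal B$. The sum is nonnegative and nonincreasing in $\beta$, so $F\ge(c_\alpha-4\eta)V$ on all of $[0,\infty)$.

By linear programming duality, $\inf F$ is the maximum of $\sum_b\mathbb E\,r_\alpha(k_b,I_b)$ over random $k_b\in\{0,\dots,K\}$ subject to $\sum_bw_b\mathbb Ek_b\le V$. This program has $U+1$ constraints besides nonnegativity. At an optimal vertex, at most one $k_b$ is therefore random. Setting that one to zero gives integers $k_b$ such that, for large $N$,

$$\sum_bw_bk_b\le V,\qquad \rho:=\sum_br_\alpha(k_b,I_b)\ge(c_\alpha-5\eta)V.\tag{12}$$

Any choice of at most $k_b$ sizes in each $I_b$ uses at most $N$ balls. We complete it to an urn with colours of size one, whose outputs avoid all the regions $O_b$.

**The worst case.** Take $\alpha=\infty$. Lemma 1 provides $k_b'\le k_b$ with $\ln S_{k_b'}(I_b,O_b)\ge r_\infty(k_b,I_b)-1$.

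For each family of multisets $z_b$ of $k'_b$ points of $O_b$, choose maximum likelihood inputs $x_b$, and complete them to an urn. Consider the event that the sampled counts exceeding $1$ are exactly the union of the $z_b$. Under this urn, its probability is at least the product of the block likelihoods. Different families give disjoint events. Summing and using (1),

$$R^q_\infty(N)\ge\sum_b\ln S_{k_b'}(I_b,O_b)\ge\rho-U\ge(c_\infty-6\eta)V.$$

**Distinguishable urns.** Take $\alpha=1$. Let $\pi_b$ be a prior attaining $r_1(k_b,I_b)$, and let $Q_b$ be its output law. Define the score

$$\sigma_b(x,z)=\min\{H,\ \ln(1+W_x(z)/Q_b(z))\},$$

with $\sigma_b=0$ when $Q_b(z)=0$, in particular when $z$ does not have $k_b$ points. For every fixed $z$, we have $\mathbb E_{x\sim\pi_b}e^{\sigma_b(x,z)}\le2$.

When $x\sim\pi_b$ and $Z\sim W_x$,

$$\mathbb E\,\frac{W_x(Z)}{Q_b(Z)}\le\sum_z\max_xW_x(z)\le e^H.$$

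Since $(\ln a-H)_+\le ae^{-H}$, it follows that $\mathbb E\sigma_b(x,Z)\ge r_1(k_b,I_b)-2$.

Draw $M=\lceil e^{\rho-5U}\rceil$ urns independently, with blocks distributed according to $\prod_b\pi_b$. The decoder gives each urn the sum of its block scores, using for $z$ the observed counts in $O_b$. It selects an urn with the highest score.

For the true urn, the scores computed from the actual block outputs are independent and lie in $[0,H]$. With probability tending to one, they sum to at least $\rho-3U$. Also with probability tending to one, at most $3KUe^{-c\ell}$ colours leave their regions. Each such colour affects at most two blocks, so the score decreases by at most $6HKUe^{-c\ell}\le U$. The true urn thus scores at least $\rho-4U$.

The other urns are independent of the observation. By Markov's inequality, the probability that one of them reaches this score is at most

$$(M-1)2^Ue^{-\rho+4U}\le(2/e)^U.$$

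Some list therefore has average error tending to zero, and $\ln M\ge(c_1-10\eta)V$. As $\eta$ is arbitrary, (b) follows. ∎

### 3.6. A Few Unseen Symbols

We prove the inequalities of Theorem 2.

**Lower bound.** Take the uniform prior on the partitions of $N$. A profile of length $n$ has at most $3\sqrt N$ distinct counts, including zero. The urn is determined by the profile together with, for each count, the partition formed by the numbers of unseen balls in the colours having that count.

The number of possible urns is thus at most the coefficient of $z^m$ in $\prod_i(1-z^i)^{-3\sqrt N}$. Evaluating at $z=1/t$ bounds this coefficient by $t^me^{Cm}$. Hence

$$R_1(n,N)\ge\ln p(N)-m\ln t-Cm,$$

and the lower bound follows from [6].

**Upper bound.** Put

$$a=\frac\pi{\sqrt6},\qquad \mu=\frac a{8\ln t},\qquad \delta=1-q=\frac\mu{\sqrt N},\qquad \xi=e^{-a/\sqrt N},\qquad \zeta=\frac\xi q.$$

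Then $1/q\le e^{2\delta}\le\xi^{-1/2}$, so $\zeta\le\xi^{1/2}$. In the thinned model, reveal separately the profile of the colours of size at most $J=1/(4\delta)$ and that of the other colours. Write $\|x\|$ for the number of balls in $x$. By (1),

$$\zeta^Ne^{R^q_\infty(N)}\le\Sigma\,\Sigma',\qquad \Sigma=\sum_\phi\sup_x\zeta^{\|x\|}\mathbb P_x(\phi).$$

Here $x$ ranges over the multisets of sizes at most $J$, and $\Sigma'$ is defined likewise for the larger sizes. Replacing the supremum by a sum and using $\zeta^J\le1/t$, we get

$$\Sigma'\le\prod_{j>J}(1-\zeta^j)^{-1}\le e^{C\sqrt N/t}=e^{Cm}.$$

To bound $\Sigma$, let $\phi_j$ be the number of summands of $\phi$ equal to $j$. Pass from $x$ to $\phi$ by removing balls one at a time. The number $d_j$ of removals from a colour currently of size $j$ is determined by $x$ and $\phi$, since it is the difference between their numbers of summands of size at least $j$.

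When $i$ such removals remain, there are at most $j(\phi_j+i)$ choices for the ball. Count the possible orders of the removal types, and then forget the order. This shows that at most $\prod_jj^{d_j}\binom{\phi_j+d_j}{d_j}$ sets of balls lead to $\phi$. Consequently

$$\Sigma\le\prod_{j\le J}\ \sum_{k\ge0}\xi^{jk}\max_d\binom{k+d}d(\delta j)^d.$$

The maximum equals $1$ when $\delta jk\le3/4$, because $\binom{k+d}d\le(k+1)^d$ and $\delta j\le1/4$. In all cases it is at most $(1-\delta j)^{-k-1}\le2\xi^{-jk/2}$. The $j$-th factor is therefore at most

$$\frac1{1-\xi^j}+\frac{2t^{-3}}{1-\xi^{j/2}}\le\frac{1+4t^{-3}}{1-\xi^j}.$$

Since $-\sum_j\ln(1-\xi^j)\le a\sqrt N$ and $Jt^{-3}\le Cm$, we obtain $\ln\Sigma\le a\sqrt N+Cm$.

Finally, $\mathbb P(T=n)=\binom Nm\delta^mq^n\ge(\mu t)^mq^N$, and $(\zeta q)^N=e^{-a\sqrt N}$. By (4),

$$R_\infty(n,N)\le2a\sqrt N-m\ln(\mu t)+Cm,$$

which is the required bound. ∎

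### 3.7. Return to a Fixed Length

Consider any sequence of pairs $(n,N)$ with $n\to\infty$ along which $\gamma$ has a limit $\gamma_0\in[0,\infty]$.

Suppose first that $\gamma_0>0$ and $N<\infty$. Put $v=n(1-n/N)=\gamma\sqrt n$, which is at most $\min(n,N-n)$. Let

$$q_\pm=\frac{n\pm\Delta}N,\qquad \Delta=\begin{cases}n^{1/3}&\text{if }\gamma_0<\infty,\\ \gamma^{-1/3}v&\text{if }\gamma_0=\infty.\end{cases}$$

Then $\sqrt v=o(\Delta)$ and $\Delta=o(v)$. Both thinned models have $\mu=\gamma_0$ and $\operatorname{Var}T\sim v$. Their scale $V$ is equivalent to $\sqrt n$ if $\gamma_0<\infty$, and to $\sqrt n\,\gamma^{-1/3}$ otherwise. Moreover, $\mathbb P(T\ge n)\to1$ for $q_+$, and $\mathbb P(T\le n)\to1$ for $q_-$.

**Upper bounds.** A horizon larger than $n^2$, including $N=\infty$, may be replaced by $n^2$. This enlarges the class and changes $\gamma$ by a factor $1+o(1)$. Proposition 1(a) then applies with $q_+$. Truncating the pattern to length $n$ and using (4), we obtain

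$$R_\alpha(n,N)\le(c_\alpha+o(1))V,\qquad \ln M_\varepsilon(n,N)\le(c_1+o(1))V.$$

**Lower bounds on average.** Take a list from Proposition 1(b), with $q_-$. For some value of $T$ not exceeding $n$, its conditional average error tends to zero. Fix this value and discard the worse half of the list. The maximal error now tends to zero. Thus $\ln M_\varepsilon(n,N)\ge(c_1-o(1))V$ for every $\varepsilon$, and (2) gives the same bound for $R_1(n,N)$.

**The worst case when $\gamma_0=\infty$.** Use $q_-$, and put $\lambda=\gamma^{-1/3}/4$. For large $n$, we have $3/(2\sqrt n)\le\lambda\le1$. By (3), the terms with $t>n$ in (4) sum to at most

$$\mathbb E\big[e^{3\sqrt T}\mathbf 1_{T>n}\big]\le e^{3\sqrt n}\,\mathbb Ee^{\lambda(T-n)}\le e^{3\sqrt n-\lambda\Delta+2\lambda^2v}=e^{(3-\gamma^{1/3}/8)\sqrt n}\to0.$$

The other terms sum to at most $e^{R_\infty(n,N)}$. Proposition 1(b) gives $R_\infty(n,N)\ge(\kappa_\infty-o(1))V$.

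These lower bounds extend to $N=\infty$. Apply them with horizon $n^3p(n)$, and then sample the same urns with replacement. By [11], each probability changes by at most $1/(np(n))$. The decoding errors, and the sum over profiles in (1), change by at most $1/n$.

**The worst case when $0<\gamma_0<\infty$.** Here atypical values of $T$ may affect (4) at first order. Put

$$a_m=\binom NmN^{-m/2}e^{R_\infty(N-m,N)},\qquad Z_N(\mu)=\sum_ma_m\mu^m.$$

For $q=(1+\mu/\sqrt N)^{-1}$, equation (4) reads $e^{R_\infty^q(N)}=q^NZ_N(\mu)$. By Proposition 1,

$$N^{-1/2}\ln Z_N(e^\lambda)\longrightarrow\psi(\lambda):=e^\lambda+g_\infty(e^\lambda)\qquad(\lambda\in\mathbb R).\tag{13}$$

If $m\sim\gamma'\sqrt N$ with $\gamma'>0$, Stirling's formula gives

$$\ln(a_m\mu^m)=R_\infty(N-m,N)+\sqrt N\,\big(\gamma'-\gamma'\ln(\gamma'/\mu)+o(1)\big).\tag{14}$$

As $a_m\mu^m\le Z_N(\mu)$ for every $\mu$, we obtain $\limsup R_\infty(n,N)/\sqrt n\le f_\infty(\gamma_0)$.

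For the converse, we show that $\psi$ is differentiable. By (13) it is convex, so its left derivative is at most its right derivative. On the other hand, a change of variables gives

$$\mu\,g_\infty(\mu)=\inf_{s>0}\Big\{\mu^2s+\int_0^\infty\Pi_\infty^{\mathrm{Poi}(u)}(su)\,du\Big\},$$

which is a concave function of $\mu^2$. This gives the opposite inequality between the one-sided derivatives of $\psi$. Hence $\psi$ is continuously differentiable.

By (3), (4) and Proposition 1, $0\le g_\infty\le\pi\sqrt{2/3}$. Thus $\psi'$ tends to $0$ at $-\infty$ and to $\infty$ at $+\infty$. Given $\gamma'>\gamma_0$, choose $\mu=e^\lambda$ with $\psi'(\lambda)=\gamma'$.

By (13) and Chernoff's bound, $m/\sqrt N\to\gamma'$ in probability under the law $a_m\mu^m/Z_N(\mu)$. So there is $m\sim\gamma'\sqrt N$ with $a_m\mu^m\ge Z_N(\mu)/(2N+2)$. Eventually $N-m\le n$, and (14) gives

$$R_\infty(n,N)\ge R_\infty(N-m,N)\ge(f_\infty(\gamma')-o(1))\sqrt N.$$

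The function $f_\infty(\gamma)-\gamma\ln\gamma$ is finite and concave on $(0,\infty)$, hence continuous. Letting $\gamma'\downarrow\gamma_0$ completes this case.

**The case $\gamma_0=0$.** The cases just proved and Section 3.6 give the expansion of $f_\alpha$ stated in Theorem 2. In particular, $f_1(\gamma')\to\pi\sqrt{2/3}$ as $\gamma'\to0$. The lower bounds for $\gamma_0=0$ follow by monotonicity in $N$, and the upper bounds follow from (2) and (3).

**Uniformity.** We have shown that $R_\alpha/\sqrt n\to f_\alpha(\gamma_0)$ along every sequence with finite $\gamma_0$, and that $\gamma^{1/3}R_\alpha/\sqrt n\to\kappa_\alpha$ along every sequence with $\gamma_0=\infty$. The same holds for $\ln M_\varepsilon$, with $\alpha=1$.

Given numbers $\gamma_i\to\gamma_0$, choose $(n_i,N_i)$ with $n_i\ge i$, with parameter within $1/i$ of $\gamma_i$, and with $R_\alpha(n_i,N_i)/\sqrt{n_i}$ within $1/(i+i\gamma_i)$ of $f_\alpha(\gamma_i)$. Applying the above to this sequence shows that $f_\alpha$ is continuous and that $\gamma^{1/3}f_\alpha(\gamma)\to\kappa_\alpha$.

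Monotonicity in $N$ makes $f_\alpha$ nonincreasing. It is positive because $\kappa_\alpha>0$, as we show next. Every sequence of pairs $(n,N)$ has a subsequence along which $\gamma$ converges in $[0,\infty]$, so the equivalences of Theorem 1 are uniform.

### 3.8. The Constants and the Corollary

In the Gaussian model, choose $x=z$ for each output $z\in[0,L]^k$, and keep only the identity permutation. This gives

$$e^{r_\infty^{\mathcal N}(k,L)}\ge\frac{(L/\sqrt{2\pi})^k}{k!}.$$

With independent uniform inputs, the output has differential entropy at least $k\ln L$. Its conditional entropy given the input multiset is at most $\ln k!+\frac k2\ln(2\pi e)$. Thus

$$e^{r_1^{\mathcal N}(k,L)}\ge\frac{(L/\sqrt{2\pi e})^k}{k!}.$$

Summing over $k$,

$$\Pi_\infty^{\mathcal N}(s)\ge\frac{e^{-s}}{\sqrt{2\pi}},\qquad \Pi^{\mathcal N}_1(s)\ge\frac{e^{-s}}{\sqrt{2\pi e}}.\tag{15}$$

Integration yields $\kappa_\infty\ge3/2$ and $\kappa_1\ge\frac32e^{-1/3}$.

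For the strict inequality, code a single particle with the density proportional to $\exp(-\operatorname{dist}(z,[0,L])^2/2)$, a choice in the spirit of [19]. The expected squared distance of the output to $[0,L]$ is at most $1/2+o(1)$ as $L\to\infty$, uniformly in the input. Therefore

$$r_1^{\mathcal N}(1,L)\le\ln\frac L{\sqrt{2\pi}}-\frac14+o(1).$$

For a large fixed $L$, (9) now gives

$$\limsup_{s\to\infty}e^s\,\Pi_1^{\mathcal N}(s)\le\frac{e^{r_1^{\mathcal N}(1,L)}}L<\frac1{\sqrt{2\pi}}.$$

By (15), the inequality $\Pi_1^{\mathcal N}\le\Pi_\infty^{\mathcal N}$ is strict for large $s$. Hence $\kappa_1<\kappa_\infty$, and both theorems are proved. ∎

Theorem 2 and monotonicity give $f_\alpha(\gamma)<f_\alpha(0)$ for every $\gamma>0$. Assertions 1–3 of Corollary 1 then follow from Theorem 1.

For assertion 4, take an optimal code for each triple $(n,N,\alpha)$ with $n\le N\le n^2$, and extend it arbitrarily to a law on infinite patterns. Mix these laws with weights proportional to $n^{-4}$. At length $n$, the mixture loses $O(\ln n)$ against each component, which is negligible. Horizons larger than $n^2$ are served by the component with $N=n^2$. ∎

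## References

1. Kemperman, J.H.B. On the Shannon capacity of an arbitrary channel. *Indag. Math.* **1974**, *77*, 101–115.
2. Shtarkov, Y.M. Universal sequential coding of single messages. *Probl. Inf. Transm.* **1987**, *23*, 175–186.
3. Kieffer, J.C. A unified approach to weak universal source coding. *IEEE Trans. Inf. Theory* **1978**, *24*, 674–682.
4. Åberg, J.; Shtarkov, Y.M.; Smeets, B.J.M. Multialphabet coding with separate alphabet description. In *Compression and Complexity of Sequences*, 1997.
5. Orlitsky, A.; Santhanam, N.P.; Zhang, J. Universal compression of memoryless sources over unknown alphabets. *IEEE Trans. Inf. Theory* **2004**, *50*, 1469–1481.
6. Hardy, G.H.; Ramanujan, S. Asymptotic formulae in combinatory analysis. *Proc. London Math. Soc.* **1918**, *17*, 75–115.
7. Shamir, G.I. Universal lossless compression with unknown alphabets: the average case. *IEEE Trans. Inf. Theory* **2006**, *52*, 4915–4944.
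8. Garivier, A. A lower-bound for the maximin redundancy in pattern coding. *Entropy* **2009**, *11*, 634–642.
9. Acharya, J.; Das, H.; Orlitsky, A. Tight bounds on profile redundancy and distinguishability. In *Advances in Neural Information Processing Systems*, 2012.
10. Acharya, J.; Das, H.; Jafarpour, A.; Orlitsky, A.; Suresh, A.T. Tight bounds for universal compression of large alphabets. In *IEEE International Symposium on Information Theory*, 2013.
11. Diaconis, P.; Freedman, D. Finite exchangeable sequences. *Ann. Probab.* **1980**, *8*, 745–764.
12. Santhanam, N.P.; Sarwate, A.D.; Woo, J.O. Redundancy of exchangeable estimators. arXiv:1407.5383, 2014.
13. Han, Y.; Jiao, J.; Weissman, T. Local moment matching: a unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance. In *Conference on Learning Theory*, 2018.
14. Makur, A. Coding theorems for noisy permutation channels. arXiv:2007.07507, 2020.
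15. Tang, J.; Polyanskiy, Y. Capacity of noisy permutation channels. arXiv:2111.00559, 2021.
16. Awerbuch, B.; Kleinberg, R. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.* **2008**, *74*, 97–114.
17. Ruelle, D. *Statistical Mechanics: Rigorous Results*; Benjamin: New York, 1969.
18. Dembo, A.; Zeitouni, O. *Large Deviations Techniques and Applications*, 2nd ed.; Springer: New York, 1998.
19. McKellips, A.L. Simple tight bounds on capacity for the peak-limited discrete-time channel. In *IEEE International Symposium on Information Theory*, 2004.
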